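\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathbf n}

\begin{document}
\title{Null Control of Parabolic Equations by One Fixed Actuator and a Remote Vibrating Wall in Dimensions Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed bounded domain of dimension $d\ge2$, finitely many scalar inputs cannot null-control the heat equation. We show that a prescribed periodic motion of a passive wall can remove this obstruction. The plant is a constant-coefficient reaction--diffusion equation on a smooth connected domain, with one Dirichlet actuator that is at rest and has an arbitrary nonzero smooth profile. Away from the actuator, a small analytic piece of the boundary vibrates according to a Gaussian Fourier series of Gevrey order $s$. If $\min\{s,2\}>d/2$, almost every sufficiently small vibration makes the plant null controllable on every time interval, and a periodic sampled-data feedback stabilizes it in finite time. Otherwise, no motion of order $s$ that leaves the actuators at rest gives small-time null controllability with finitely many inputs. In particular, the mechanism works in dimensions two and three, and no smooth remote motion gives small-time null controllability in higher dimensions. The cost of control in time $T$ is $\exp(T^{-\kappa})$ up to logarithmic factors in the exponent, where $\kappa=(d+2)/(2\min\{s,2\}-d)$. The restriction on the dimension disappears if the actuator profile is constant and maximal on the vibrating piece.
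\end{abstract}

\noindent{\bf Key words:} parabolic equation; time-varying domain; scalar boundary control; null controllability; finite-time stabilization; Gevrey class.

\section{Introduction}
\subsection{Background}
Izadi, Abdollahi and Dubljevic \cite{IAD} stabilized a parabolic equation on an interval of analytically varying length $l(t)$ with one scalar boundary input. Yan, Liu and Han \cite{YLH} replaced the backstepping kernel of that design by a neural approximation, obtained uniform exponential stability for periodic $l$, and proposed multi-dimensional moving boundaries as a next step. In the coordinate $l(t)-x$, their plant has no advection, the actuated end is at rest, and the opposite end is a passive moving wall. We study this configuration in dimension $d\ge2$, with Dirichlet actuation.

For a scalar input the dimension matters a great deal. In one dimension, one input gives null controllability \cite{FR}. For $d\ge2$ the reciprocals of the Dirichlet eigenvalues are not summable, and a M\"untz-type obstruction rules out null controllability on a fixed domain for any finite number of inputs \cite{AI}. The positive results of \cite{LR,FI} use controls that are arbitrary functions of space, hence infinitely many inputs. The Carleman method of \cite{FI} also applies to smoothly moving domains. There, as in \cite{IAD,YLH}, the motion is a difficulty that the controller has to overcome.

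The closest earlier work moves the actuator or sensor. Khapalov \cite{Kh} obtained exact observability from specially constructed scanning point sensors. Castro and Zuazua \cite{CZ} studied approximate control from moving lower-dimensional sets. Azmi, Kunisch and Rodrigues \cite{AKR} stabilized parabolic equations with one actuator whose path is part of the control.

Our question is whether the motion of the domain can itself supply the missing inputs. The actuator has a given shape and stays where it is. The wall moves elsewhere, independently of the state, and carries no input. Any interaction between the two must cross the diffusing medium, which damps a signal of frequency $\nu$ by $e^{-c\sqrt\nu}$. This damping turns out to produce a critical dimension.

\subsection{Contributions and Novelties}
Let $s$ be the Gevrey order in time of the motion. For a remote wall put $\bar s=\min\{s,2\}$. Whenever $\bar s>d/2$, put
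\begin{equation}\label{kappa}
\kappa=\max\Big\{1,\frac{d+2}{2\bar s-d}\Big\}.
\end{equation}

(1) \emph{One fixed actuator suffices.} Suppose that $\bar s>d/2$, that is, $d=2$ and $s>1$, or $d=3$ and $s>3/2$. Take any nonzero smooth actuator profile and any small boundary patch of Gevrey class $s$ away from its support. For an explicit Gaussian measure, almost every small periodic vibration of the patch makes the plant null controllable on every time interval (Theorem \ref{thm:main}). The vibration may be superposed on a given periodic motion of Gevrey class $s$ that fixes the actuator.

(2) \emph{The conditions are sharp.} If $\bar s\le d/2$, small-time null controllability fails for every motion of order $s$ that fixes the actuators, and for every finite number of inputs. For $d\ge4$ this covers all smooth motions that fix the actuators. It also fails in every dimension $d\ge2$ under the analyticity hypothesis of \cite{IAD,YLH} (Theorem \ref{thm:lower}). If the actuator profile is constant and maximal on the vibrating patch, then (1) holds in every dimension with $\bar s=s$.

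(3) \emph{The exponents of cost and overshoot are optimal.} In the setting of (1), the cost of null control in small time $T$ lies between $\exp(cT^{-\kappa})$ and $\exp(T^{-\kappa}|\log T|^C)$. A periodic sampled-data feedback gives finite-time stability. It achieves any decay rate $\mu$ with overshoot $\exp(\mu^{\kappa/(\kappa+1)+o(1)})$, and no controller has a smaller exponent. Neural approximations of its kernel give uniform exponential stability (Theorem \ref{thm:feedback}).

A count explains these results. On a time window of length $\tau$, at accuracy $e^{-L}$, the state has about $(L/\tau)^{d/2}$ degrees of freedom. The wall can modulate at frequencies up to $L^s$, and the medium transmits frequencies up to $L^2$. The scalar channel therefore carries about $\tau L^{\bar s}$ numbers. The main work is to prove that a typical vibration uses this whole capacity, for all states at once.

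Several tools are borrowed. Counting degrees of freedom to prove instability follows the approach of Mandache \cite{Ma}, and Gevrey thresholds of a related kind occur in pluripotential theory \cite{CLP}. We adapt Poon's frequency function \cite{Po} to a moving boundary; see also \cite{EFV}. Combining a net with a small-ball estimate is familiar from embedding theory \cite{SYC}. The final iteration is the telescoping argument of \cite{LR,Mi}.

\subsection{Organization}
Section \ref{sec:pre} describes the plant and collects three basic estimates. Section \ref{sec:main} proves the obstructions, then the controllability theorem, then the feedback result. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded connected $C^\infty$ domain, and let $\mathcal O$ be a bounded smooth neighbourhood of $\overline\Omega$. Let $g_1,\dots,g_m\in C^\infty(\partial\Omega)$ be the actuator profiles.

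\begin{definition}
A \emph{motion} is a smooth map $\Phi:\overline{\mathcal O}\times\R\to\R^d$, bounded together with each of its derivatives, such that $|\Phi_t(x)-\Phi_t(\bar x)|\ge c|x-\bar x|$ for some $c>0$. It has \emph{order} $s\ge1$ if
\[
\sup_t\|\partial_t^k\Phi_t\|_{C^2(\overline{\mathcal O})}\le C^{k+1}k!^s,\qquad k\ge0.
\]
It \emph{fixes the actuators} if every $\Phi_t$ is the identity on one fixed neighbourhood of $\bigcup_i\operatorname{supp}g_i$ in $\R^d$.
\end{definition}

Order $1$ is the analogue of \cite[Assumption 1]{YLH}. Put $\Omega(t)=\Phi_t(\Omega)$, with outer normal $\n$ and velocity field $V=\partial_t\Phi_t\circ\Phi_t^{-1}$. For $\alpha>0$ and $\lambda_0\in\R$, the plant is
\begin{equation}\label{plant}
\begin{cases}
u_t=\alpha\Delta u+\lambda_0u&\text{in }\Omega(t),\ t>t_0,\\
u(\Phi_t(x),t)=\sum_{i=1}^mU_i(t)g_i(x),&x\in\partial\Omega,\\
u(\cdot,t_0)=u_0\in L^2(\Omega(t_0)).
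\end{cases}
\end{equation}
We write $\|\cdot\|$ for the $L^2$ norm on the current domain. The cost of null control is
\[
\mathcal C(t_0,T)=\sup_{\|u_0\|\le1}\inf\big\{\|U\|_{L^2(t_0,t_0+T)}:u(t_0+T)=0\big\}.
\]
By the closed graph theorem, it is finite exactly when \eqref{plant} is null controllable on that interval. Rescaling time and multiplying $u$ and $U$ by $e^{-\lambda_0(t-t_0)}$ changes norms on bounded intervals by bounded factors. In the proofs we therefore take $\alpha=1$ and $\lambda_0=0$.

Let $\varphi$ solve the backward heat equation with zero lateral data, and define the outputs
\[
y_i(t)=\int_{\partial\Omega(t)}(g_i\circ\Phi_t^{-1})\,\partial_\n\varphi\,dS .
\]
Green's formula gives
\begin{equation}\label{dual}
\Big[\int_{\Omega(t)}u\varphi\Big]_{t_0}^{t_0+T}=-\sum_i\int_{t_0}^{t_0+T}U_iy_i\,dt.
\end{equation}
For $U\in L^2$ the solution is understood by transposition, so that \eqref{dual} holds for every $\varphi$ that is smooth up to the boundary on the closed interval. All our hypotheses are invariant under time reversal. We may thus study the adjoint equation in the form
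\begin{equation}\label{adj}
\varphi_t=\Delta\varphi\ \text{ in }\Omega(t),\qquad\varphi=0\ \text{ on }\partial\Omega(t).
\end{equation}

Let $\Gamma_\theta$ be the heat kernel of $\R^d$. Comparison and Jensen's inequality give
\begin{equation}\label{jensen}
|\varphi(X,t)|^2\le\int\Gamma_\theta(X-X')\varphi(X',t-\theta)^2\,dX'\le C\theta^{-d/2}\|\varphi(t-\theta)\|^2.
\end{equation}
Composition with $\Phi$ turns the heat operator into $\partial_t-A$ on $\Omega$. Here $A$ is uniformly elliptic, and its coefficients are polynomials in $D\Phi$, $D^2\Phi$, $\partial_t\Phi$ and $1/\det D\Phi$. Fix $p>d+2$. If $z$ vanishes on the parabolic boundary of $\Omega\times(0,r)$ and $r\le1$, then \cite[Ch.~IV]{LSU}
\begin{equation}\label{Lp}
\sup_t\|z(t)\|_{C^1}+\|z\|_{W^{2,1}_p}\le C\|(\partial_t-A)z\|_{L^p},
\end{equation}
with $C$ independent of $r$.

The first lemma carries the Dirichlet quotient estimate of \cite{BT} and the volume estimate of \cite{CFT} over to moving domains.

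\begin{lemma}\label{lem:energy}
For a nonzero solution of \eqref{adj}, the quotient $Q=\|\nabla\varphi\|^2/\|\varphi\|^2$ satisfies $(\log\|\varphi\|)'=-Q$ and $Q'\le CQ$. The $N$th singular value of the map $\varphi(0)\mapsto\varphi(\tau)$ is at most $\exp(-c\tau N^{2/d})$.
\end{lemma}
\begin{proof}
The first identity is the energy identity. Since $\varphi_t=-(V\cdot\n)\partial_\n\varphi$ on the boundary,
\[
\|\varphi\|^2Q'=-2\|\Delta\varphi+Q\varphi\|^2-\int_{\partial\Omega(t)}(V\cdot\n)|\partial_\n\varphi|^2.
\]
By Rellich's identity, the boundary integral equals $2\int\Delta\varphi\,V\cdot\nabla\varphi+O(\|\nabla\varphi\|^2)$. Also $2Q\int\varphi\,V\cdot\nabla\varphi=-Q\int\varphi^2\operatorname{div}V=O(\|\nabla\varphi\|^2)$. The boundary integral is therefore bounded in modulus by $2\|\Delta\varphi+Q\varphi\|^2+C\|\nabla\varphi\|^2$, and $Q'\le CQ$ follows.

Let $\mathsf G(t)$ be the Gram matrix of the solutions starting from the first $N$ singular vectors. Then $(\log\det\mathsf G)'$ is $-2$ times the trace of the Dirichlet form on their span. Comparison with the eigenvalues of a cube containing all $\Omega(t)$ shows that this trace is at least $cN^{1+2/d}$. Finally, $\det\mathsf G(\tau)$ is at least the $2N$th power of the $N$th singular value.
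\end{proof}

The next proof is a weighted induction of the kind used in \cite[Lemma 2]{EMZ}. We write $\operatorname{ad}_YA=YA-AY$.

\begin{lemma}\label{lem:der}
Let $Y$ be $\partial_t$, or a smooth time-independent vector field on $\overline\Omega$ tangent to $\partial\Omega$. Suppose that the coefficients of $\operatorname{ad}_Y^jA$ are bounded by $C_0^{j+1}j!^s$ for all $j$. Let $z$ be a smooth solution of $(\partial_t-A)z=F$ with zero lateral data on $[t_1-r_0,t_1]$, where $r_0\le1$. If $|z|\le E$ and $|Y^kF|\le EC_0^kk!^s$ for all $k$, then
\[
\|Y^nz(t_1)\|_{C^1}\le EC^{n+1}n!\,r^{-n-1},\qquad r=\min\{r_0,(n+1)^{1-s}\}.
\]
\end{lemma}
\begin{proof}
Move the time origin to $t_1-r$. For $j\le n$ we have $r^jj!^s\le j!$. The functions $z_k=t^{k+1}Y^kz$ vanish on the parabolic boundary and satisfy
\[
(\partial_t-A)z_k=(k+1)t^kY^kz+\sum_{j=1}^k\binom kjt^j(\operatorname{ad}_Y^jA)z_{k-j}+t^{k+1}Y^kF.
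\]
Moreover $t^kY^kz=Yz_{k-1}-k(Yt)t^{k-1}Y^{k-1}z$. Put $a_k=\|t^kY^kz\|_{L^p}/k!$ and $b_k=\|z_k\|_{W_p^{2,1}}/(k+1)!$. For $k\le n$, \eqref{Lp} gives
\[
a_0\le CE,\qquad a_k\le Cb_{k-1}+a_{k-1},\qquad b_k\le C\Big(a_k+\sum_{j=1}^kC_0^jb_{k-j}+EC_0^k\Big).
\]
By induction $a_k+b_k\le EC_1^{k+1}$ for a large $C_1$. Now use the $C^1$ bound in \eqref{Lp} for $z_n$ at $t=r$.
\end{proof}

The hypothesis on $A$ holds for $Y=\partial_t$ when the motion has order $s$. It also holds when the coefficients of $Y$ and $A$ are of Gevrey class $s$ near $\operatorname{supp}Y$, because $\operatorname{ad}_Y$ acts on the coefficients of $A$ as a first-order differential operator with Gevrey coefficients.

\begin{lemma}\label{lem:three}
There are $C$ and $\vartheta\in(0,1)$, depending only on $d$, such that every solution of the heat equation with $|z|\le1$ in $B(X,20r)\times[t-\theta,t]$ satisfies
\[
\sup_{B(X,4r)}|z(\cdot,t)|\le Ce^{Cr^2/\theta}\Big(\sup_{B(X,r)}|z(\cdot,t)|\Big)^\vartheta.
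\]
\end{lemma}
\begin{proof}
We may take $X=0$, $r=1$ and $\theta\le1$. Apply Duhamel's formula to $z$ times a spatial cutoff that equals $1$ on $B(0,19)$, and move the derivative of $z$ onto the heat kernel. The formula extends $z(\cdot,t)$ holomorphically to the ball of radius $8$ in $\mathbb C^d$. There the initial term is at most $e^{16/\theta}$ and the cutoff terms are bounded. Restrict to complex lines through $0$ with real direction, and apply the two-constants theorem in the disc of radius $8$ slit along $[-1,1]$.
\end{proof}

\section{Stabilization via one scalar input}\label{sec:main}

\subsection{Obstructions and lower bounds}
We first determine what no motion can achieve.

\begin{theorem}\label{thm:lower}
Let $m$ and $g_1,\dots,g_m$ be arbitrary. Suppose either that the motion has order $\bar s\ge1$, or that it fixes the actuators and $\bar s=2$. Then, for every $t_0$:
\begin{enumerate}
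\item[(i)] If $\bar s<d/2$, then $\mathcal C(t_0,T)=\infty$ for every $T>0$.
\item[(ii)] If $\bar s=d/2$, then $\mathcal C(t_0,T)=\infty$ for all small $T$.
\item[(iii)] If $\bar s>d/2$, then $\mathcal C(t_0,T)\ge\exp(cT^{-\kappa})$ for all small $T$. If, in addition, every $u_0$ admits an input with
\begin{equation}\label{decay}
\|u(t)\|+|U(t)|\le M_\mu e^{-\mu(t-t_0)}\|u_0\|,\qquad t\ge t_0,
\end{equation}
and $\mu$ is large, then $M_\mu\ge\exp(c\mu^{\kappa/(\kappa+1)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
After reversal, let the control interval be $[0,T]$. Consider solutions of \eqref{adj} on $[-T,T]$ with $\|\varphi(-T)\|=1$. For $n\ge1$ put $T_1=\min\{T,1\}$ and $K=C\max\{n^{\bar s-1},1/T_1\}$. We claim that
\begin{equation}\label{yder}
|y_i^{(n)}|\le T_1^{-C}K^{n+1}n!\quad\text{on }[0,T].
\end{equation}
For a motion of order $\bar s$, this follows from \eqref{jensen} and Lemma \ref{lem:der}. If the motion fixes the actuators, then near them each $z=\partial_t^j\varphi$ solves the heat equation with zero data on a boundary at rest. The local parabolic estimate bounds $\varrho^2|z_t|+\varrho|\nabla z|$ at $(X,t)$ by $C\sup|z|$ over $(B(X,\varrho)\cap\Omega)\times(t-\varrho^2,t]$. Applying it $n+1$ times with $\varrho^{-2}=C\max\{n^2,n/T_1\}$ gives \eqref{yder} with $\bar s=2$.

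Cut $[0,T]$ into $q=\lceil e^2KT\rceil$ equal pieces. Require that all $y_i$ and their first $n-1$ derivatives vanish at the left end of each piece. These are $mqn$ linear conditions. Let $N=mqn+1\le C(Tn^{\bar s}+n)$. We can meet the conditions with $\varphi(-T)$ in the span of $N$ disjoint smooth bumps of radius $cN^{-1/d}$, and then $Q(-T)\le CN^{2/d}$. Taylor's formula and Lemma \ref{lem:energy} give
\begin{equation}\label{witness}
|y_i|\le CT_1^{-C}e^{-n}\ \text{ on }[0,T],\qquad\|\varphi(T)\|\ge\exp\big(-Ce^{CT}T(Tn^{\bar s}+n)^{2/d}\big).
\end{equation}
A finite cost implies $\|\varphi(T)\|\le\mathcal C\|y\|_{L^2}$ by \eqref{dual}. Letting $n\to\infty$ in \eqref{witness} proves (i) and (ii).

For (iii), let $n=\lfloor c_1T^{-\kappa}\rfloor$ with $c_1$ small. For small $T$ there is a solution with
\begin{equation}\label{witness2}
\|\varphi(0)\|\le1,\qquad\|\varphi(T)\|\ge e^{-n/2},\qquad|y|\le e^{-3n/4}\ \text{ on }[0,T].
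\end{equation}
If $\kappa=(d+2)/(2\bar s-d)$, this is \eqref{witness}. If $\kappa=1$, take for $\varphi(0)$ a normalized interior bump of fixed size. Then $|y|\le Ce^{-c/T}$ by \eqref{jensen} and the local gradient estimate.

The bound on the cost follows from \eqref{witness2}. If \eqref{decay} holds, \eqref{dual} gives $e^{-n/2}\le CM_\mu(e^{-3n/4}+e^{-\mu T})$. Taking $T=\mu^{-1/(\kappa+1)}$ proves the last claim.
\end{proof}

\subsection{The vibrating wall}
From now on $m=1$ and $g=g_1$. We write $x=(x',x_d)$.

\begin{assumption}\label{as}
Let $s>1$, and let $\Phi^0$ be a $P$-periodic motion of Gevrey class $s$ jointly in $(x,t)$, for example the identity. Let $B_*\Subset\mathcal O$ be a ball of diameter less than $1$ centred at $x_*\in\partial\Omega$. In suitable coordinates, $\Omega\cap B_*=\{x\in B_*:x_d<\gamma(x')\}$ with $\gamma$ of Gevrey class $s$. One of the following holds:
\begin{enumerate}
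\item[(R)] \emph{Remote wall:} $g\not\equiv0$, $\overline{B_*}\cap\operatorname{supp}g=\emptyset$, and $\Phi^0$ fixes the actuator. We put $\bar s=\min\{s,2\}$.
\item[(C)] \emph{Contact:} $g=\max|g|>0$ on $\partial\Omega\cap B_*$. We put $\bar s=s$.
\end{enumerate}
In both cases we require $\bar s>d/2$.
\end{assumption}

Fix a cutoff $\chi$ of Gevrey class $s$, supported in $B_*$ and equal to $1$ near $x_*$. For a function $\sigma(x',t)$ on the torus $\mathbb T=(\R/\mathbb Z)^{d-1}\times\R/P\mathbb Z$, define
\[
\Phi^\sigma=\Phi^0+\sigma\,\Xi,\qquad\Xi=\chi\,\partial_d\Phi^0.
\]
Choose $\varepsilon_0>0$ so that, whenever $\sigma$ is smooth and $\|\sigma\|_{C^1}\le2\varepsilon_0$, the map $\Phi^\sigma$ is a motion with a uniform lower Lipschitz constant, and $\Xi\cdot\n\ge c>0$ on a fixed part of the wall around $x_*$. In case (R), $\Phi^\sigma$ fixes the actuator.

For $k\in\mathbb Z^d$ let $e_k=(\cos+\sin)\big(2\pi(k'\cdot x'+k_dt/P)\big)$. These functions form a real orthonormal basis for the normalized measure on $\mathbb T$. Given an amplitude $\eta>0$, the vibration is
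\begin{equation}\label{sigma}
\sigma=\eta\sum_{k\in\mathbb Z^d}e^{-|k|^{1/s}}G_k\,e_k,
\end{equation}
where the $G_k$ are independent standard Gaussian variables. It is drawn once and is known to the controller.

For $\sigma=\sum\sigma_ke_k$, define the Hilbert norms
\[
\|\sigma\|_{\mathcal H}^2=\eta^{-2}\sum e^{2|k|^{1/s}}\sigma_k^2,\qquad\|\sigma\|_{\mathcal B}^2=\sum e^{|k|^{1/s}}\sigma_k^2.
\]
The inclusion $\mathcal H\subset\mathcal B$ is Hilbert--Schmidt, and \eqref{sigma} is the Gaussian vector in $\mathcal B$ with Cameron--Martin space $\mathcal H$. Bounded subsets of $\mathcal B$ satisfy uniform Gevrey bounds of order $s$.

Fix $R\ge1$, and call $\sigma$ \emph{admissible} if $\|\sigma\|_{\mathcal B}\le2R$ and $\|\sigma\|_{C^1}\le2\varepsilon_0$. For a small time step $\tau$ set
\begin{equation}\label{par}
\ell=\log(1/\tau),\qquad L=\tau^{-\kappa}\ell^{\,b},\qquad\nu=L^{\bar s},
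\end{equation}
where $b>0$ will be chosen in Lemma \ref{lem:prob}. In Lemmas \ref{lem:prop}--\ref{lem:rank}, constants are uniform over admissible $\sigma$ and over the choice of time origin, and they do not depend on $\tau$ or $b$. The statements hold for $\tau$ below a threshold, which may depend on $b$. In particular $\tau^{-1}\le L\ell^j\le\tau^{-\kappa-1}$ for each fixed $j\ge0$.

By \eqref{kappa} we have $\kappa(s-1)>1$ and $\kappa\bar s>2$. We can therefore fix $s'\in(1,s)$ so close to $1$ that, for some $c>0$,
\begin{equation}\label{sprime}
\tau^{-1/(s-s')}\le L,\qquad(\tau\nu)^{1/s'}\ge\nu^{1/2+c}.
\end{equation}
All cutoffs in time below are fixed functions of $t/\tau$ of Gevrey class $s'$, with values in $[0,1]$.

\subsection{Propagation to the moving boundary}
The following lemma says that a solution which is not too small at one point has a detectable flux very near any prescribed boundary point, at almost the same time.

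\begin{lemma}\label{lem:prop}
Fix $r_0>0$, $j\ge0$ and $B\ge\kappa+1$. Let $z$ be a smooth solution of the heat equation in $\Omega(t)$ for $t_1-\tau/2\le t\le t_1$, with $|z|\le1$. Let $X_0\in\Omega(t_1)$ and $X_1\in\partial\Omega(t_1)$. Suppose that $z$ vanishes at all lateral boundary points within distance $r_0$ of $X_0$ or $X_1$, and that $|z(X_0,t_1)|\ge e^{-L\ell^j}$. Then some lateral boundary point $(X,t)$ satisfies
\[
|X-X_1|+|t-t_1|\le\tau^B,\qquad|\partial_\n z(X,t)|\ge e^{-L\ell^C}.
\]
\end{lemma}
\begin{proof}
Put $\rho=\ell^{-2}$, $r=\tau^{B+1}$ and $\theta_1=r^4$.

\emph{Step 1: passing to a small scale.} Let $\Lambda=L\ell^{j'}$ with $j'\ge0$ fixed, and let $t'\in[t_1-\tau/4,t_1]$. Let $X_c\in\overline{\Omega(t')}$ lie within $r_0/4$ of $X_0$ or $X_1$. We claim:
\begin{equation}\label{zoom}
\begin{gathered}
\text{if }|z(X_a,t')|\ge e^{-\Lambda}\text{ for some }X_a\text{ with }|X_a-X_c|\le2\rho,\\
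\text{then }|z(X,t'-\theta_1)|\ge e^{-C\Lambda\ell}\text{ for some }X\text{ with }|X-X_c|\le r.
\end{gathered}
\end{equation}

Set $v=\Lambda\ell^2$ and $\theta_0=1/(\Lambda\ell^4)$, so that $v^2\theta_0=\Lambda$, $v\theta_0=\rho$ and $\Lambda\theta_0=\rho^2$. On $[t'-3\theta_0,t']$, replace $z$ by the solution with the same initial data and zero lateral data. By the maximum principle, this changes $z$ by at most $Ce^{-c/\theta_0}=Ce^{-c\Lambda\ell^4}$ within $r_0/2$ of $X_0$ and $X_1$, which is negligible in \eqref{zoom}. Lemma \ref{lem:der} with $n=0$ gives $|\nabla z|\le\tau^{-C}$ on $[t'-2\theta_0,t']$.

Let $X_b$ be a point of $\partial\Omega(t')$ nearest to $X_c$, and let $\n_b$ be the normal there. For $\theta=e^{-\varsigma}\in[\theta_1,2\theta_0]$, define
\[
\omega(\xi,\varsigma)=z(X,t'-\theta)\exp\Big(-\frac v2\sqrt\theta\,\n_b\cdot\xi-\frac{v^2\theta}4\Big),\qquad X=X_c+v\theta\,\n_b+\sqrt\theta\,\xi.
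\]
Write $Z=X-X_c$. Differentiation shows that $\omega_\varsigma=\mathcal L\omega:=\Delta\omega-\frac12\xi\cdot\nabla\omega$, and that the boundary of the $\xi$-domain has outer normal velocity
\[
q=\sqrt\theta\Big(V\cdot\n+\frac v2\,\n_b\cdot\n+\frac{Z\cdot\n}{2\theta}\Big).
\]
Furthermore $\omega^2e^{-|\xi|^2/4}=z^2W$, where $\log W=-|Z|^2/4\theta-v\,\n_b\cdot Z/2+v^2\theta/4$. Hence
\begin{equation}\label{W}
-\frac{3|Z|^2}{8\theta}-\Lambda\le\log W\le-\frac{|Z|^2}{8\theta}+2\Lambda.
\end{equation}

Let $H=\int\omega^2e^{-|\xi|^2/4}d\xi$ and $D=\int|\nabla\omega|^2e^{-|\xi|^2/4}d\xi$. With primes denoting $d/d\varsigma$,
\[
H'=-2D,\qquad D'=-2\int(\mathcal L\omega)^2e^{-|\xi|^2/4}d\xi-\int_\partial q|\partial_\n\omega|^2e^{-|\xi|^2/4}dS.
\]
By the Cauchy--Schwarz inequality,
\[
(D/H)'\le H^{-1}\int_\partial\max\{-q,0\}\,|\partial_\n\omega|^2e^{-|\xi|^2/4}dS.
\]

Consider a boundary point with $|Z|^2\le c_0v\theta$. The choice of $X_b$ gives $|X-X_b|\le2|Z|+C\theta=o(1)$, so $\n_b\cdot\n\ge1/2$. Since $X_b-X_c$ is a nonnegative multiple of $\n_b$, the bounds on curvature and velocity give $Z\cdot\n\ge-C(|Z|^2+\theta)$. Thus $q\ge\sqrt\theta\,(v/4-Cc_0v-C)\ge0$ if $c_0$ is small. At all other boundary points, $W\le e^{-c_0v/8+2\Lambda}$, and the remaining factors are at most $\tau^{-C}$. Therefore
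\begin{equation}\label{freq}
(D/H)'\le e^{-c_1v}/H.
\end{equation}

Now let $\theta\in[\theta_0,2\theta_0]$, and apply the first inequality of \eqref{jensen} at $(X_a,t')$. For a large constant $C_2$, the region $|X-X_a|^2\ge C_2\Lambda\theta_0$ contributes a negligible part of $e^{-2\Lambda}$. On its complement $W\ge e^{-C\Lambda}$. Hence $e^{-C\Lambda}\le H\le e^{C\Lambda}$ on this range, and the mean value theorem gives a point of it where $D/H\le C\Lambda$.

From that point to $\theta=\theta_1$, the variable $\varsigma$ increases by at most $C\ell$. As long as $H\ge e^{-c_1v}$, inequality \eqref{freq} gives $D/H\le C\Lambda$, and so $H\ge e^{-C\Lambda\ell}$. Since $v=\Lambda\ell^2$, this bound persists up to $\theta_1$ by continuity. At $\theta=\theta_1$, the region $|Z|^2>v\theta_1$ contributes at most $Ce^{2\Lambda-v/16}$ to $H$. As $v\theta_1\le r^2$, \eqref{W} now yields \eqref{zoom}.

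\emph{Step 2: crossing the domain.} Apply \eqref{zoom} at $t'=t_1$, with $X_c$ within $\rho$ of $X_0$ and at distance at least $\rho$ from the boundary. At time $t_2=t_1-\theta_1$ we obtain a point $X_2$, at distance at least $\rho/2$ from the boundary, where $|z|\ge e^{-L\ell^C}$.

Join $X_1-\rho\,\n(X_1)$ to $X_2$ by a chain of at most $C\log(1/\rho)$ balls. We choose them with radii at least $c\rho$, with $40$-fold dilates inside $\Omega(t_2)$, and with each ball inside the $4$-fold dilate of the previous one. This is possible in a smooth connected domain. The boundary moves by $O(\tau)=o(\rho)$, so Lemma \ref{lem:three} applies to each ball with $\theta=\tau/4$. If $\epsilon$ is the supremum of $|z(\cdot,t_2)|$ on the first ball, iteration gives
\[
|z(X_2,t_2)|\le e^{C/\tau}\epsilon^{\ell^{-C}}.
\]
Hence $\epsilon\ge e^{-L\ell^C}$, with a new $C$.

Apply \eqref{zoom} again at $t'=t_2$, with $X_c\in\partial\Omega(t_2)$ within $C\theta_1$ of $X_1$. At time $t_3=t_2-\theta_1$ we obtain $X_3$ with $|X_3-X_1|<2r$ and $|z(X_3,t_3)|\ge e^{-L\ell^C}$.

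\emph{Step 3: from values to flux.} Let $X_e=X_1+2r\,\n(X_1)$. Then $B(X_e,r)$ lies outside $\Omega(t_3)$, and $X_3\in B(X_e,4r)$. Let $\epsilon_1$ be the supremum of $|\partial_\n z|$ on the lateral boundary inside $\mathcal Q=B(X_e,20r)\times[t_3-r^2,t_3]$. We may assume $\epsilon_1\le1$.

The extension of $z$ by zero solves $(\partial_t-\Delta)z=\partial_\n z\,dS\,dt$ in $\mathcal Q$. The heat potential of this measure, restricted to $\mathcal Q$, is continuous and bounded by $C\epsilon_1\int_0^{r^2}t^{-1/2}dt\le C\epsilon_1$. Subtracting it leaves a bounded solution of the heat equation in $\mathcal Q$ that is $O(\epsilon_1)$ on $B(X_e,r)\times\{t_3\}$. Lemma \ref{lem:three} gives $|z(X_3,t_3)|\le C\epsilon_1^\vartheta$, and the lemma follows.
\end{proof}

\subsection{Transmission between the actuator and the wall}
Let $\zeta_0$ be a cutoff supported in $(3\tau,4\tau)$ and equal to $1$ on an interval of length $\tau/2$. Let $\mathcal U$ be the space of products of $\zeta_0$ with real trigonometric polynomials of period $\tau/2$ whose angular frequencies lie in $[\nu,2\nu]$. Its dimension $M$ satisfies $M\ge c\tau\nu$. If $U\in\mathcal U$ and $\|U\|_{L^2}=1$, the absolute values of the coefficients of the polynomial sum to at most $\tau^{-C}$. In particular $\|U\|_{C^1}\le\tau^{-C}$.

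Since the adjoint state now runs forward in time, controlled states run backward. Let $u_U$ solve $-u_t=\Delta u$ in $\Omega(t)$, with lateral data $Ug$ and with $u_U=0$ for $t\ge4\tau$. The next lemma shows that every input in $\mathcal U$ is felt at the wall.

\begin{lemma}\label{lem:trans}
Let $U\in\mathcal U$ with $\|U\|_{L^2}=1$. There are $x\in\partial\Omega$ with $|x-x_*|\le\tau$ and $t\in[2\tau,5\tau]$ such that $|\partial_\n u_U(\Phi^\sigma_t(x),t)|\ge e^{-L\ell^C}$.
\end{lemma}
\begin{proof}
In this proof we replace $t$ by $4\tau-t$. Then $u=u_U$ solves the forward equation, vanishes for $t\le0$, and has its input supported in $(0,\tau)$.

\emph{Case (C).} Changing sign if necessary, choose $t_1$ with $U(t_1)=\|U\|_\infty\ge1$. Put $m_0=\|U\|_\infty\max|g|$. Let $h$ be the solution with initial value $1$ and zero lateral data. The maximum principle gives $m_0-u\ge m_0h$, with equality at $(\Phi^\sigma_{t_1}(x_*),t_1)$. Hopf's lemma for $h$ gives $\partial_\n u\ge c$ at that point.

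\emph{Case (R).} We first treat the domain at rest. Let $v_\lambda$ solve $\Delta v_\lambda=\lambda v_\lambda$ in $\Omega$ with boundary value $g$. Fix $X_*\in\Omega$ with $v_0(X_*)\ne0$, and put $F(\lambda)=v_\lambda(X_*)$. This function is holomorphic off the spectrum of the Dirichlet Laplacian $\Delta_D$ and is not identically zero.

We have $v_\lambda=v_0-\lambda(\lambda-\Delta_D)^{-1}v_0$. If $\operatorname{Re}k>1$, then $k^2$ has distance at least $1$ from $(-\infty,0]$. Interior elliptic estimates therefore give $|F(k^2)|\le C|k|^{n_0}$ for some integer $n_0$. So $f(k)=F(k^2)/(Ck^{n_0})$ is a nonzero holomorphic function bounded by $1$ on that half-plane. Seen from a fixed point where $f\ne0$, the slit $[\sqrt\nu,2\sqrt\nu]$ has harmonic measure at least $c/\sqrt\nu$. Hence $\max|f|\ge e^{-C\sqrt\nu}$ on the slit.

We use Cartan's estimate in the following form, which follows from \cite[Ch.~I, Theorem 11]{Le} along a finite chain of discs. Let $\mathsf K$ be a compact subset of a plane domain. If a function is holomorphic and bounded by $1$ on the domain, and its maximum modulus on $\mathsf K$ is at least $e^{-\mathsf a}$, then for $0<\epsilon<1/2$ its modulus is at least $\epsilon^{C\mathsf a}$ on $\mathsf K$ outside discs of total radius $\epsilon$. Apply this to $k\mapsto f(\sqrt\nu\,k)$ on $\{\operatorname{Re}k>1/10\}$, with $\epsilon=\nu^{-2}$. We obtain
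\begin{equation}\label{cartan}
|F(i\xi)|\ge e^{-C\ell\sqrt\nu}\qquad(\xi\in S),
\end{equation}
where $S$ is the set $\{\nu/2\le|\xi|\le3\nu\}$ with a subset of measure at most $1$ removed.

Since $\tau\nu\ge1/\tau$, the $L^2$ norm of $\hat U$ outside $\{\nu/2\le|\xi|\le3\nu\}$ is $o(1)$. Since $|\hat U|\le\sqrt\tau$, the same holds on the removed subset. Thus $\|\hat U\|_{L^2(S)}\ge c$.

Let $u^0$ be the solution on the fixed domain $\Omega$ with input $U$ and zero initial state. Put $h(t)=u^0(X_*,t)$, so that $\hat h(\xi)=F(i\xi)\hat U(\xi)$. Let $\beta$ be a cutoff equal to $1$ for $t\le4\tau/3$ and to $0$ for $t\ge5\tau/3$. For $t\ge4\tau/3$, the spectral theorem gives $|h^{(k)}(t)|\le\tau^{-C}(C/\tau)^kk!\,e^{-ct}$. Consequently
\[
|\widehat{(1-\beta)h}(\xi)|\le\tau^{-C}e^{-c(\tau|\xi|)^{1/s'}}.
\]
By \eqref{sprime}, this is negligible on $S$ compared with \eqref{cartan}. Because $\bar s\le2$, we have $\sqrt\nu\le L$. Plancherel's theorem for $\beta h$ now gives $|h(t)|\ge e^{-CL\ell}$ for some $t\le5\tau/3$.

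We return to the moving domain. Take a spatial cutoff $\chi_0$ that equals $1$ near $\operatorname{supp}g$, is supported where the motion is the identity, and vanishes near $X_*$. On $\Omega$, the function $u^0-\chi_0u$ has zero initial and lateral data, and its source is $2\operatorname{div}(u\nabla\chi_0)-u\Delta\chi_0$. The Dirichlet heat kernel with pole $X_*$ and its gradient are bounded on $\operatorname{supp}\nabla\chi_0$. Duhamel's formula at $X_*$ therefore gives $X_0\in\operatorname{supp}\nabla\chi_0$ and $0<t_1\le5\tau/3$ with $|u(X_0,t_1)|\ge e^{-CL\ell}$.

Both $X_0$ and $X_1=\Phi_{t_1}^\sigma(x_*)$ stay a fixed distance from the actuator, and $|u|\le\tau^{-C}$. Lemma \ref{lem:prop}, applied to $\tau^Cu$, finishes the proof.
\end{proof}

Let $\varphi$ solve \eqref{adj} with $\varphi(\tau)=\phi$. By Green's formula,
\begin{equation}\label{J}
J_U(\sigma,\phi):=\int Uy\,dt=-\int_{\Omega(\tau)}u_U(\tau)\,\phi.
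\end{equation}
We vary $\sigma$ in directions $\dot\sigma\in\mathcal B$ that vanish for $0\le t\le\tau$, keeping $\phi$ fixed. The coefficients of the pulled-back equation depend smoothly on $\sigma$. By \eqref{Lp}, so does $u_U\circ\Phi^\sigma\in W_p^{2,1}$, and its first two derivatives with respect to $\sigma\in\mathcal B$ are bounded by $C\|U\|_{C^1}$. Hence, for $\|U\|_{L^2}=1$, $\|\phi\|\le1$ and admissible $\sigma$ and $\sigma+\dot\sigma$,
\begin{equation}\label{taylor}
|J_U(\sigma+\dot\sigma,\phi)-J_U(\sigma,\phi)-\mathcal D_U(\dot\sigma)|\le\tau^{-C}\|\dot\sigma\|_{\mathcal B}^2,
\end{equation}
where $\mathcal D_U$ is the derivative at $(\sigma,\phi)$.

The variation of $u_U$ at a fixed point of space solves the backward heat equation and vanishes for $t\ge4\tau$. Differentiating $u_U\circ\Phi^\sigma=Ug$ shows that its lateral value is $-\dot\sigma\,\Xi\cdot\nabla u_U$. Green's formula then gives the Hadamard formula
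\begin{equation}\label{had}
\mathcal D_U(\dot\sigma)=-\int_\tau^{6\tau}\int_{\partial\Omega(t)}\dot\sigma\,(\Xi\cdot\nabla u_U)\,\partial_\n\varphi\,dS\,dt,
\end{equation}
where $\dot\sigma$ and $\Xi$ are evaluated at the reference point. Let $\mathcal H_1$ be the closed subspace of $\mathcal H$ whose elements vanish for $0\le t\le\tau$. We show that the derivative has full rank $M$, with a quantitative bound.

\begin{lemma}\label{lem:rank}
There is an integer $a\ge1$, independent of $b$, with the following property. If $\sigma$ is admissible, $\|\varphi(0)\|\le1$ and $\|\varphi(\tau)\|\ge e^{-L}$, then
\[
\|\mathcal D_U\|_{\mathcal H_1^*}\ge e^{-L\ell^a}\|U\|_{L^2}\qquad\text{for all }U\in\mathcal U.
\]
\end{lemma}
\begin{proof}
Let $\|U\|_{L^2}=1$. We must find a point at which neither of the two fluxes in \eqref{had} is too small.

\emph{Step 1: regularity.} For $i<d$, let $Y_i$ be $\partial_i+(\partial_i\gamma)\partial_d$ times a Gevrey cutoff that is supported in $B_*$ and equals $1$ near $x_*$. Let $\psi(x',t)=\chi_1(x')\zeta(t)$. Here $\zeta$ is supported in $(\tau,6\tau)$ and equals $1$ on $[2\tau,5\tau]$. The cutoff $\chi_1$ is of Gevrey class $s'$ and equals $1$ near $x_*'$. Its support is so small that the earlier cutoffs equal $1$, and $\Xi\cdot\n\ge c$, near the corresponding part of the wall.

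We use $(x',t)$ as coordinates on this part. Write $w=\Xi\cdot\nabla u_U$ and $\partial_\n\varphi\,dS=f\,dx'$. Since $g$ is constant there, $w=(\Xi\cdot\n)\partial_\n u_U$. Thus $w$ and $f$ are $\partial_d(u_U\circ\Phi^\sigma)$ and $\partial_d(\varphi\circ\Phi^\sigma)$ multiplied by factors of Gevrey class $s$ that are bounded away from zero.

Call a function of $(x',t)$ \emph{tame} if its $k$th derivative in each coordinate direction is bounded by $e^{CL}C^kk!^s$ for all $k$. Products of tame functions are tame. The inequality $x^k\le k!^{\,\varpi}\exp(\varpi x^{1/\varpi})$, valid for $x,\varpi>0$, together with \eqref{sprime} and $\nu\le L^s$, shows that $\psi$ and $U$ are tame.

By the same inequality, \eqref{jensen} and Lemma \ref{lem:der} with $r_0=\tau/2$, the function $f$ is tame on $\operatorname{supp}\psi$. Here we use $Y=\partial_t$ and $Y=Y_i$, which commute with $\partial_d$ near this part of the wall. To treat $w$, extend $g$ to a smooth function $\bar g$ that is constant near the supports of the $Y_i$. Applying Lemma \ref{lem:der} in reversed time to $u_U\circ\Phi^\sigma-U\bar g$ shows that $w$ is tame on $\operatorname{supp}\psi$ as well.

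A tame function $F$ on $\mathbb T$ has Fourier coefficients bounded by $e^{CL-c|k|^{1/s}}$. Suppose that $\|F\|_\infty\ge e^{-\Lambda}$ with $\Lambda\ge L$, and put $K=(C\Lambda)^s$. Then $F$ is within $\|F\|_\infty/10$ of its Fourier sum over $|k|\le K$. This has two consequences:
\begin{enumerate}
\item[(a)] $|F|\ge\|F\|_\infty/2$ on some ball of radius $c/K$, by Bernstein's inequality;
\item[(b)] $|\int Fe_k|\ge cK^{-d}\|F\|_\infty$ for some $|k|\le K$.
\end{enumerate}

\emph{Step 2: a common point.} By Lemma \ref{lem:trans}, $\|\psi w\|_\infty\ge e^{-L\ell^C}$. By (a), a bound of this form holds throughout a ball of radius $c\tau^{s(\kappa+1)}$. Let $t_1\in(\tau,6\tau)$ be the time of its centre.

The hypotheses on $\varphi$ imply $Q\le L/\tau$ at some time in $(0,\tau)$. Lemma \ref{lem:energy} then gives $Q\le CL/\tau$ on $[\tau,6\tau]$, and so $\|\varphi(t_1)\|_\infty\ge e^{-CL}$. Apply Lemma \ref{lem:prop} to $\tau^C\varphi$, with $B>s(\kappa+1)$ and with $X_1$ corresponding to the centre of the ball. It produces a point of the ball where $|f|\ge e^{-L\ell^C}$. Therefore $\|\psi wf\|_\infty\ge e^{-L\ell^C}$.

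\emph{Step 3: a test direction.} By (b) and \eqref{had}, there is $k$ with $|k|^{1/s}\le L\ell^C$ and $|\mathcal D_U(\psi e_k)|\ge e^{-L\ell^C}$. The Fourier coefficient of $\psi$ with index $n$ is at most $C\exp(-c|n'|^{1/s'}-c|\tau n_d|^{1/s'})$. Hence $\|\psi\|_{\mathcal H}\le e^{CL}$ by \eqref{sprime}. Since $|k|^{1/s}$ is subadditive, $\psi e_k\in\mathcal H_1$ has norm at most $Ce^{|k|^{1/s}}\|\psi\|_{\mathcal H}\le e^{L\ell^C}$. The lemma follows.
\end{proof}

\subsection{Null control over a finite horizon}
Let $U_1,\dots,U_M$ now denote an $L^2$-orthonormal basis of $\mathcal U$, and put
\[
\delta=\exp(-L\ell^{a+1}).
\]
Let $\mathcal E_\tau$ be the set of $\sigma$ with $\|\sigma\|_{\mathcal B}<R$ and $\|\sigma\|_{C^1}<\varepsilon_0$ for which some solution of \eqref{adj} satisfies
\begin{equation}\label{bad}
\|\varphi(0)\|<1,\qquad\|\varphi(\tau)\|>e^{-L},\qquad\max_j\Big|\int U_jy\,dt\Big|<\delta^2.
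\end{equation}
This set is open in $\mathcal B$, because pulled-back solutions depend continuously on $\sigma$.

\begin{lemma}\label{lem:prob}
If $b(2\bar s-d)>(a+1)d$, then $\mathbb P(\mathcal E_\tau)\le e^{-L}$ for all small $\tau$.
\end{lemma}
\begin{proof}
Split the Gaussian vector $\sigma$ along $\mathcal H_1^\perp\oplus\mathcal H_1$. Write the second component as $\sqrt{1-\delta^2}$ times one copy of itself plus $\delta$ times an independent copy. In law, this gives
\[
\sigma=\sigma^\flat+\delta\sigma^\sharp,
\]
where the two terms are independent and $\sigma^\sharp$ has Cameron--Martin space $\mathcal H_1$. By Chebyshev's inequality, $\|\sigma^\sharp\|_{\mathcal B}\le\delta^{-1/4}$ outside an event of probability $C\delta^{1/2}$. If this bound holds and $\sigma\in\mathcal E_\tau$, then $\sigma^\flat$ is admissible. We condition on such a $\sigma^\flat$.

The motion on $[0,\tau]$ does not depend on $\sigma^\sharp$. Hence neither does the set
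\[
\mathcal K=\{\varphi(\tau):\|\varphi(0)\|<1,\ \|\varphi(\tau)\|>e^{-L}\}.
\]
By Lemma \ref{lem:energy}, $\mathcal K$ lies within $\delta^2$ of the unit ball of a space of dimension $N\le C(L\ell^{a+1}/\tau)^{d/2}$. It therefore contains a $4\delta^2$-net with at most $(3/\delta^2)^N\le\delta^{-3N}$ points.

Suppose that \eqref{bad} holds, and let $\phi$ be a net point nearest to $\varphi(\tau)$. By \eqref{J} and the maximum principle, $|J_{U_j}(\sigma,\phi)|\le\tau^{-C}\delta^2$. Then \eqref{taylor} gives
\begin{equation}\label{cube}
\big|\delta^{-1}J_{U_j}(\sigma^\flat,\phi)+\mathcal D_{U_j}(\sigma^\sharp)\big|\le\tau^{-C}\delta^{1/2},\qquad j=1,\dots,M,
\end{equation}
where the derivative is taken at $(\sigma^\flat,\phi)$.

For each net point, $(\mathcal D_{U_j}(\sigma^\sharp))_j$ is a Gaussian vector in $\R^M$. Since $U\mapsto\mathcal D_U$ is linear, Lemma \ref{lem:rank} shows that its covariance is at least $e^{-2L\ell^a}$ times the identity. The probability of \eqref{cube} is thus at most $(\tau^{-C}\delta^{1/2}e^{L\ell^a})^M\le\delta^{M/4}$. Summing over the net,
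\[
\mathbb P(\mathcal E_\tau)\le C\delta^{1/2}+\delta^{M/4-3N}.
\]
Finally, by \eqref{kappa} and \eqref{par},
\[
\frac MN\ge c\,\tau^{1+d/2}L^{\bar s-d/2}\ell^{-(a+1)d/2}\ge c\,\ell^{\,b(\bar s-d/2)-(a+1)d/2}\longrightarrow\infty.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, let $\eta>0$, and let $\sigma$ be given by \eqref{sigma}. For almost every $\sigma$ with $\|\sigma\|_{C^1}<\varepsilon_0$, the plant \eqref{plant} with motion $\Phi^\sigma$ and one input is null controllable on every time interval. More precisely, there are $T_0,c,C>0$, depending on $\sigma$, such that
\begin{equation}\label{cost}
\exp(cT^{-\kappa})\le\mathcal C(t_0,T)\le\exp\big(T^{-\kappa}|\log T|^C\big),\qquad t_0\in\R,\ 0<T\le T_0.
\end{equation}
The null control can be given by a linear map from $L^2(\Omega(t_0))$ to $H_0^1(t_0,t_0+T)$ whose norm obeys the same upper bound.
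\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound it suffices to treat $\|\sigma\|_{\mathcal B}<R$ for each integer $R$. Fix $b$ as in Lemma \ref{lem:prob}. Let $\tau_k=2^{-k}P$, let $L_k$ and $\delta_k$ be the corresponding parameters, and put $A_k=\delta_k^{-3}$.

Apply Lemma \ref{lem:prob} with the time origin at each point of $\tau_k\mathbb Z$. By periodicity only $2^k$ different events occur, and $\sum2^ke^{-L_k}<\infty$. By the Borel--Cantelli lemma, almost surely none of them occurs once $k$ is large. Since $\|U_j\|_{H^1}\le\tau^{-C}$ and $\|\varphi\|$ is nonincreasing, the negation of \eqref{bad} and homogeneity give
\begin{equation}\label{step}
\|\varphi(t+\tau_k)\|\le e^{-L_k}\|\varphi(t)\|+A_k\|y\|_{H^{-1}(t,t+4\tau_k)},\qquad t\in\tau_k\mathbb Z.
\end{equation}

Consider a solution of \eqref{adj} on $I=(t_0,t_0+T)$ with $L^2$ initial data, and put $\mathcal Y=\|y\|_{H^{-1}(I)}$. Let $T_k=(k^{a+2}+4)\tau_k$. A subinterval $[t,t+T_k]$ of $I$ has room for $k^{a+2}$ consecutive applications of \eqref{step}. Since $\log A_{k+1}\le Ck^{a+1}L_k$, we obtain, for large $k$,
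\[
\|\varphi(t+T_k)\|\le\frac{\|\varphi(t)\|}{2A_{k+1}}+2A_k\mathcal Y.
\]

Put $r_i=t_0+\sum_{n\ge i}T_n$, and let $k$ be the least index with $r_k\le t_0+T$. If $T$ is small, then $k$ is large. For $i\ge k$,
\[
\frac{\|\varphi(r_i)\|}{A_i}\le\frac12\,\frac{\|\varphi(r_{i+1})\|}{A_{i+1}}+2\mathcal Y.
\]
Iterating gives $\|\varphi(t_0+T)\|\le\|\varphi(r_k)\|\le4A_k\mathcal Y$. The minimality of $k$ implies $2^k\le CT^{-1}|\log T|^{a+2}$. Hence $4A_k\le\exp(T^{-\kappa}|\log T|^C)$.

Return to the original direction of time. Let $\mathcal S$ be the free evolution over the control interval, and let $\mathcal R$ map $U\in H_0^1$ to the final state reached from zero. By \eqref{dual}, we have proved $\|\mathcal S^*\phi\|\le4A_k\|\mathcal R^*\phi\|$ for all $\phi$. Thus $\mathcal R^*\phi\mapsto-\mathcal S^*\phi$ extends to a linear map of norm at most $4A_k$. Its adjoint $\mathcal F$ satisfies $\mathcal S+\mathcal R\mathcal F=0$ and is the required control map.
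\end{proof}

The probability that $\|\sigma\|_{C^1}<\varepsilon_0$ tends to $1$ as $\eta\to0$. Taking $\Phi^0$ to be the identity and combining Theorems \ref{thm:lower} and \ref{thm:main}, we obtain a complete criterion.

\begin{corollary}\label{cor}
Let $g\not\equiv0$, and let $\partial\Omega$ be analytic near a point $x_*\notin\operatorname{supp}g$. Let $s\ge1$. There is a motion of order $s$ that fixes the actuator and makes \eqref{plant} null controllable on every time interval if and only if
\[
\min\{s,2\}>d/2.
\]
In that case the motion can be chosen with any prescribed period, confined to any neighbourhood of $x_*$, and arbitrarily close to the identity in $C^\infty$.
\end{corollary}

\subsection{Periodic feedback over an infinite horizon}
Let $T=P/q\le T_0$ with $q$ an integer, and sample the state at the times $jT$. Given a kernel $K$, consider the law
\begin{equation}\label{fb}
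U(t)=\int_\Omega K(x,t)\,u\big(\Phi^\sigma_{jT}(x),jT\big)\,dx,\qquad jT\le t<(j+1)T,
\end{equation}
with $U=0$ between $t_0$ and the first sampling time.

\begin{theorem}\label{thm:feedback}
Let $\Phi^\sigma$ satisfy the conclusion of Theorem \ref{thm:main}. For each such $T$ there is a $P$-periodic kernel $K\in C(\R;L^2(\Omega))$ with the following properties.
\begin{enumerate}
\item[(i)] Under \eqref{fb}, $u(t)=0$ for $t\ge t_0+2T$, for all $t_0$ and $u_0$.
\item[(ii)] For every large $\mu$, a suitable $T$ gives \eqref{decay} for all $t_0$, with $M_\mu\le\exp\big(\mu^{\kappa/(\kappa+1)}(\log\mu)^C\big)$. No controller achieves a smaller power of $\mu$.
\item[(iii)] There is $C_0$ such that, if $K$ is replaced by $\hat K\in C(\R;L^2(\Omega))$ with $\sup_t\|\hat K(t)-K(t)\|\le\varepsilon<1/C_0$, the closed loop is uniformly exponentially stable with rate $T^{-1}\log(1/(C_0\varepsilon))$.
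\end{enumerate}
\end{theorem}
\begin{proof}
Use the control map of Theorem \ref{thm:main} on each of the $q$ sampling intervals of a period, and repeat periodically. Let $K(\cdot,t)$ represent the functional that sends the pulled-back sample to $U(t)$. Since the controls lie in $H_0^1$, the kernel is continuous on each interval and vanishes at its ends. This proves (i).

The maximum principle gives $\|u(t)\|+|U(t)|\le C\exp(T^{-\kappa}|\log T|^C)\|u_0\|$ until time $t_0+2T$. So \eqref{decay} holds with this constant multiplied by $e^{2\mu T}$. Choose $T$ comparable to $\mu^{-1/(\kappa+1)}$. The optimality in (ii) is Theorem \ref{thm:lower}(iii).

Under $\hat K$, the input on each sampling interval differs from a null control by at most $C\varepsilon\|u(jT)\|$. The maximum principle gives $\|u((j+1)T)\|\le C_0\varepsilon\|u(jT)\|$. Between samples the state is bounded by a fixed multiple of the last sample, and (iii) follows.
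\end{proof}

The kernel is a continuous map from a circle to $L^2(\Omega)$. In the norm of (iii) it is therefore a limit of continuous functions on $\overline\Omega\times\mathbb S^1$. By the universal approximation theorem \cite{Cy}, $\hat K$ can be taken to be a neural network with inputs $(x,\cos(2\pi t/P),\sin(2\pi t/P))$. This is the time encoding proposed in \cite{YLH}.

\section{Examples}\label{sec:ex}
Let $\Omega$ be a disc or a three-dimensional ball, and let $g\not\equiv0$ be supported in a small cap. The second Dirichlet eigenvalue $\lambda_2$ is multiple, so one of its eigenfunctions $\phi$ satisfies $\int g\,\partial_\n\phi\,dS=0$. If $\lambda_0>\alpha\lambda_2$, this mode grows whatever the input, and the plant at rest cannot be stabilized. Now let a small opposite cap vibrate according to \eqref{sigma} with $s=2$. For almost every small vibration, the same actuator brings every state to zero in any prescribed time, for every $\lambda_0$.

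Table \ref{tab} lists the exponents in the main cases. For a remote wall, making the motion rougher than Gevrey order $2$ does not improve them.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Wall and dimension&Order&Cost exponent $\kappa$&Overshoot exponent\\
\midrule
Remote, $d=2$&$1<s\le2$&$2/(s-1)$&$2/(s+1)$\\
&$s\ge2$&$2$&$2/3$\\
Remote, $d=3$&$3/2<s\le2$&$5/(2s-3)$&$5/(2s+2)$\\
&$s\ge2$&$5$&$5/6$\\
Remote, $d\ge4$&any smooth motion&\multicolumn{2}{c}{no small-time null controllability}\\
Contact, $d\ge2$&$d/2<s\le d+1$&$(d+2)/(2s-d)$&$(d+2)/(2s+2)$\\
&$s\ge d+1$&$1$&$1/2$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents for one scalar input.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}
In dimensions two and three, a typical small periodic vibration of a remote wall, of Gevrey order above $d/2$, lets one fixed Dirichlet actuator control a reaction--diffusion equation to zero in arbitrarily short time. The conditions on dimension and regularity are both necessary, and the exponents of cost and overshoot are optimal.

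Several questions remain open. In the borderline case $\bar s=d/2$, which includes remote walls in dimension four, we have excluded null controllability only in small time. Our vibrations have infinitely many spatial modes, and we do not know whether a wall described by a single function $l(t)$ can suffice. The positive result holds almost surely and gives no test for a specified motion. Neumann actuation, as used in \cite{IAD,YLH}, is not treated here.

\end{document}
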